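# Provable benefits of low rank representation for every group of tasks in offline linear RL: a strategy based on validated pessimism

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning on $M$ tasks with a common $d$-dimensional feature map, when nothing is known about which tasks are related. We give one actor-critic algorithm under which every group of tasks simultaneously attains the rate corresponding to its own size and rank. The suboptimality of a task against any policy is at most a sum over stages of a coefficient times the coverage of that policy's mean feature. For every group $G$ whose Bellman backups at a stage span $k$ dimensions, the squared coefficients at that stage sum to $\tilde O(k(|G|+d-k))$. Each task also keeps its single-task guarantee. This yields a bound under arbitrarily non-uniform coverage, which we match up to logarithmic factors by a minimax lower bound for one-stage problems with enough samples. We assume finitely many actions, known initial distributions, exact linear Bellman closedness with bounded parameters, and independent transitions collected non-adaptively. No task diversity or eigenvalue condition is needed. The algorithm is not computationally efficient.

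## 1 Introduction

Offline reinforcement learning (RL) is used where experiments are costly or unsafe, and its data often come from many sites, such as hospitals, classrooms or vehicles. Pooling the sites can save a great deal of data if their tasks share a low dimensional representation. However, one rarely knows which sites share a representation or what its dimension is. The sites also cover their good policies to very different degrees. A site, or a group of sites, would like to know that it loses nothing by joining the pool.

Most theory assumes that all tasks share one representation, both in regression [Du et al., 2020, Tripuraneni et al., 2021] and in RL [Hu et al., 2021, Ishfaq et al., 2024, Bose et al., 2024]. In supervised learning, Duan and Wang [2023], Tian et al. [2023] and Kim [2026] allow a minority of outlying tasks and fall back to the single-task rate, under regularity conditions on the designs or the tasks. For offline linear RL, Zanette et al. [2021] bound the suboptimality of one task by $\tilde O(\sqrt d)$ times a coverage coefficient. Shi and Wu [2022] extend that algorithm to $M$ tasks of known rank $k$. They state a joint bound of order $\sqrt{k(M+d)}$ times the Euclidean norm of the $M$ coverage coefficients. They observe that it can be worse than independent learning when coverage is non-uniform, and attribute this to their analysis. They also ask whether sharing can be guaranteed not to hurt an individual task.

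We settle both questions as special cases of a guarantee for all $2^M$ groups at once. The setting is exact Bellman closedness with bounded parameters and independent, non-adaptive data (Section 2). Our algorithm is given no rank and no grouping. With high probability, there are numbers $\alpha_{h,m}$ such that, for every task $m$ and every policy $\pi$,

$$J_m(\pi)-J_m(\hat\pi_m)\le\sum_{h=1}^H\alpha_{h,m}\,\big\|\mathbb E_\pi\phi(s_h,a_h)\big\|_{\Sigma_{h,m}^{-1}}.$$

Moreover, for **every** group $G\subseteq[M]$ whose Bellman backups at stage $h$ lie in a $k$-dimensional subspace,

$$\sum_{m\in G}\alpha_{h,m}^2\le\tilde O\big(k(|G|+d-k)\big)$$

(see Theorem 1). The groups may overlap, have different ranks, and form a vanishing fraction of the tasks. To our knowledge, such a guarantee is new even for multi-task linear regression.

For one-stage problems with enough samples, the result gives the minimax rate under every coverage profile up to logarithmic factors (Theorem 2). This rate can be polynomially smaller than both the joint bound and the independent bound. We also show that the loss noticed by Shi and Wu comes from their algorithm and cannot be removed by a finer analysis (Proposition 1). Our results are statistical, and the algorithm takes exponential time.

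## 2 Background and formulation

### 2.1 Collection of Markov decision processes

There are $M$ Markov decision processes (MDPs) with horizon $H$, state space $\mathcal S$ and finite action space $\mathcal A$. Task $m$ has mean rewards $r_{h,m}$, transition kernels $\mathbb P_{h,m}$ and a known initial distribution $\nu_m$, which may be a point mass. We write $J_m(\pi)$ for the expected return of a policy and $Q^\pi_{h,m}$ for the state-action value function of a Markov policy. For a decision rule $\pi$, the Bellman evaluation operator is

$$\mathcal T^\pi_{h,m}Q(s,a)=r_{h,m}(s,a)+\mathbb E_{s'\sim\mathbb P_{h,m}(\cdot\mid s,a)}\mathbb E_{a'\sim\pi(\cdot\mid s')}Q(s',a').$$

For each stage and task we have a data set $\mathcal D_{h,m}$ of at most $n$ tuples $(s_i,a_i,r_i,s_i^+)$.

**Assumption 1** (Data generation)**.** *Conditionally on all the state-action pairs, the outcomes $(r_i,s_i^+)$ of all the tuples are independent. For a tuple in $\mathcal D_{h,m}$, we have $s_i^+\sim\mathbb P_{h,m}(\cdot\mid s_i,a_i)$, and $r_i-r_{h,m}(s_i,a_i)$ is centered and 1-sub-Gaussian.*

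We condition on the state-action pairs throughout. Their number and distribution may vary arbitrarily across tasks. Independent trajectories satisfy the assumption if each trajectory is used at one preassigned stage.

### 2.2 Policy class and the rank of a group of tasks

The known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ satisfies $\|\phi\|_2\le1$, and without loss of generality its values span $\mathbb R^d$. Write

$$Q_u=\langle\phi,u\rangle,\qquad V_u(s)=\max_aQ_u(s,a),\qquad\phi(s,\pi)=\sum_a\pi(a\mid s)\phi(s,a).$$

The greedy rule $\pi_u$ is uniform over the maximizers of $Q_u(s,\cdot)$. Let $\Pi$ be the set of finite averages of greedy rules. Fix known radii $\rho_1,\dots,\rho_H\in(0,1]$, set $\rho_{H+1}=0$, and let $\mathcal U_h=\{u:\|u\|_2\le\rho_h\}$.

**Assumption 2** (Bellman closedness with bounded parameters)**.** *There is a known $R\ge1$ such that the following hold for all $h$ and $m$.*

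1. *For $\pi\in\Pi$ and $u\in\mathcal U_{h+1}$, the function $\mathcal T^\pi_{h,m}Q_u$ is linear in $\phi$, and its parameter $T^\pi_{h,m}u$ has norm at most $R$.*
2. *For every policy with decision rules in $\Pi$, the parameter of $Q^\pi_{h,m}$ lies in $\mathcal U_h$.*

Exact Bellman restricted closedness for all soft-max policies [Zanette et al., 2021, Shi and Wu, 2022] implies this with $R=1$, by taking limits and averages. We regard $R$ as a constant, and $\tilde O$ hides $R$ and logarithmic factors.

Define the cumulative covariance and the coverage coefficient of a policy by

$$\Sigma_{h,m}=I+\sum_{i\in\mathcal D_{h,m}}\phi(s_i,a_i)\phi(s_i,a_i)^\top,\qquad c_{h,m}(\pi)=\big\|\mathbb E_\pi\phi(s_h,a_h)\big\|_{\Sigma_{h,m}^{-1}},$$

where the expectation is taken in task $m$. By Jensen's inequality, $c_{h,m}(\pi)$ is at most the coefficient $\mathbb E_\pi\|\phi\|_{\Sigma^{-1}_{h,m}}$ used by Shi and Wu.

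For $u\in\mathcal U_{h+1}$, let $\theta_{h,m}(u)=T^{\pi_u}_{h,m}u$. This is the parameter of the backup $r_{h,m}+\mathbb P_{h,m}V_u$.

**Definition 1** (Rank and approximation error)**.** *The rank of a group $G$ at stage $h$ is*

$$k_h(G)=\max\big\{1,\ \dim\operatorname{span}\{\theta_{h,m}(u):m\in G,\ u\in\mathcal U_{h+1}\}\big\}.$$

*The approximation error of a subspace $B\subseteq\mathbb R^d$ on task $m$ is*

$$b_{h,m}(B)=\sup_{u\in\mathcal U_{h+1}}\ \min_{\theta\in B}\|\theta-\theta_{h,m}(u)\|_{\Sigma_{h,m}}.$$

For linear MDPs, $k_h(G)\le k$ whenever the reward and transition parameters of the group lie in a common $k$-dimensional subspace. Shi and Wu place their rank condition on the parameters of the functions $Q^\pi$. The two notions agree for $H=1$. For $H>1$ ours can be larger, because it counts the backups of all candidate value functions. We make no assumption on any of these ranks.

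## 3 Group-adaptive actor critic algorithm

Pessimism is usually built from a confidence set that contains the true parameter. That is too costly here. A confidence ball valid for every parameter has radius of order at least $d^{1/4}$ even at favorable parameters [Li, 1989], whereas we aim for about $\sqrt k$. Our critic therefore returns only a point estimate. The actor raises its level of pessimism only when held-out data contradict its current plan.

Let $\delta\in(0,1)$ be the failure probability. Put $\iota=\log(4ndHM|\mathcal A|/\delta)$ and $\lambda=\lceil24\log(4d)\rceil$. The letter $C$ denotes absolute constants. We omit the indices $h,m$ when they are fixed.

Let $X$ be the feature matrix of $\mathcal D_{h,m}$. Using only the state-action pairs, split the data into three folds with feature matrices $X_1,X_2,X_3$ such that

$$\Lambda_j:=X_j^\top X_j+\lambda I\ \succeq\ \tfrac16\Lambda,\qquad\text{where }\Lambda:=X^\top X+\lambda I.\tag{1}$$

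Such a split exists by Lemma 1. An empty fold is padded with one dummy tuple whose feature is zero. Note that $\Sigma\preceq\Lambda\preceq\lambda\Sigma$. For a map $f:\mathcal U_{h+1}\to\mathbb R^d$, write $\|f\|=\sup_u\|f(u)\|_\Lambda$. The ridge estimate from fold $j$ is

$$\tilde\theta_j(u)=\Lambda_j^{-1}\sum_{i\in\text{fold }j}\phi(s_i,a_i)\{r_i+V_u(s_i^+)\}.$$

### 3.1 The Critic: a slowly updated prior over subspaces

For $k\in[d]$, let $\mathcal B_k$ consist of the column spaces of the following $d\times k$ matrices. Some $k$ rows form $I_k$, and all other entries are multiples of $1/(d(n+1))$ in $[-1,1]$. Then $|\mathcal B_k|\le d^k(5dn)^{k(d-k)}$. Let $\mathcal B=\bigcup_k\mathcal B_k$, with prior $q_1(B)=1/(d|\mathcal B_k|)$ for $B\in\mathcal B_k$. Thus

$$\log(1/q_1(B))\le C\iota\,k(1+d-k).\tag{2}$$

Each subspace proposes the estimate $f_B(u)=P_B\tilde\theta_1(u)$, where $P_B$ is the $\Lambda$-orthogonal projection onto $B$. Two proposals are compared on the second fold, at a point where they disagree most. For each unordered pair $\{B,B'\}$, choose $u$ maximizing $\|f_B(u)-f_{B'}(u)\|_\Lambda$, and set

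$$Z(B,B')=\|\tilde\theta_2(u)-f_B(u)\|^2_\Lambda-\|\tilde\theta_2(u)-f_{B'}(u)\|_\Lambda^2.$$

This matrix is antisymmetric. Let $\eta>0$ be the absolute constant of Lemma 2.

**Algorithm 1:** Critic at stage $h$

For $m=1,\dots,M$:

1. Compute the proposals $f_B$ and the matrix $Z$ from $\mathcal D_{h,m}$.
2. Find a distribution $\hat q_m$ on $\mathcal B$ satisfying
$$\hat q_m(B')\ \propto\ q_m(B')\exp\Big\{\eta\sum_B\hat q_m(B)Z(B,B')\Big\}.\tag{3}$$
3. Let $\hat\theta_{h,m}(u)$ be the projection of $\sum_B\hat q_m(B)f_B(u)$ onto $\{\|\theta\|_2\le R\}$ in the $\Lambda$-norm.
4. Set $q_{m+1}=(Mq_m+\hat q_m)/(M+1)$.

Equation (3) has a solution by Brouwer's theorem. The small step in line 4 protects every group. All unrelated tasks together reduce the weight of a subspace by at most a factor $e$. On the other hand, a large error on a task that the subspace fits increases its weight exponentially.

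Line 4 is a form of the specialist updates of Freund et al. [1997] and Koolen et al. [2012]. Posteriors built from pairwise comparisons are due to Baraud and Birgé [2020], and our analysis of (3) uses the PAC-Bayesian change of measure [Catoni, 2007].

### 3.2 The Actor: planning and validation

Fix a task. A *plan* is a sequence $\mu=(\mu_1,\dots,\mu_H)$ of vectors in the unit ball such that $\mu_1=\mathbb E_{s\sim\nu}\phi(s,\pi_1)$ for some decision rule $\pi_1$. We set $\mu_{H+1}=0$. Plans form a compact convex set. Given pessimism levels $\beta_h$, the actor solves the concave program

$$\max_\mu\ \sum_{h=1}^H\Big\{\hat F_h(\mu)-\beta_h\|\mu_h\|_{\Lambda_h^{-1}}\Big\},\qquad\hat F_h(\mu)=\min_{u\in\mathcal U_{h+1}}\big\{\langle\mu_h,\hat\theta_h(u)\rangle-\langle\mu_{h+1},u\rangle\big\}.\tag{4}$$

This is a penalized version of the feature-occupancy Lagrangian of Gabbianelli et al. [2024] and Neu and Okolo [2024].

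A plan is turned into a policy by one pass over each third fold. At stage $h$, order the $N$ tuples of that fold uniformly at random. The order is drawn once and kept. Put

$$p_t=\phi(s_t,a_t)^\top\Lambda_3^{-1}\mu_h,\qquad\tau=\sqrt6\,\|\mu_h\|_{\Lambda^{-1}},$$

and for $t=1,\dots,N$ compute

$$u_t=\operatorname{Proj}_{\mathcal U_{h+1}}\Big\{\frac1\tau\Big(\frac tN\mu_{h+1}-\sum_{j<t}z_j\Big)\Big\},\qquad z_t=p_t\,\phi(s_t^+,\pi_{u_t}),$$

where the projection is Euclidean. The pass returns a decision rule and a score:

$$\hat\pi_{h+1}=\frac1N\sum_t\pi_{u_t},\qquad Y_h=\sum_t\big\{p_tr_t+\langle z_t-\mu_{h+1}/N,\ u_t\rangle\big\}.\tag{5}$$

If $\mu_h=0$, it returns $\pi_0$ and $Y_h=-\rho_{h+1}\|\mu_{h+1}\|_2$. The rule $\hat\pi_{H+1}$ is never executed.

Set $\gamma=C_0R\iota^3$ for a large absolute constant $C_0$, and set $K=\lceil\log_2(1+\sqrt{n+\lambda})\rceil$.

**Algorithm 2:** Actor for one task

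1. Set $\beta_h=2\gamma$ for all $h$.
2. Solve (4) with a fixed tie-breaking rule, and compute (5) for every $h$.
3. Say that stage $h$ *passes* if $Y_h-\gamma\|\mu_h\|_{\Lambda_h^{-1}}\ge\hat F_h(\mu)-\beta_h\|\mu_h\|_{\Lambda_h^{-1}}$.
4. Double $\beta_h$ at every stage that fails and has been doubled fewer than $K$ times. If any level changed, return to line 2.
5. Output $(\hat\pi_1,\dots,\hat\pi_H)$, where $\hat\pi_1$ has mean feature $\mu_1$.

The pass (5) is an approachability strategy [Blackwell, 1956], an idea used for feature matching in RL by Miryoosefi et al. [2019]. The weights $p_t$ are those of linear off-policy evaluation [Duan et al., 2020]. The repeated use of the third fold is justified by the counting argument of Dwork et al. [2015].

## 4 Main result

The guarantee has two parts. The first bounds the gap of each task in terms of its own coverage. The second bounds the coefficients of all groups.

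**Theorem 1** (Gap guarantee for every group)**.** *Suppose Assumptions 1 and 2 hold, and let $L=CR^2\iota^6$. Let $\hat\pi_m$ be the policy returned for task $m$ by Algorithms 1 and 2. With probability at least $1-\delta$, there are numbers $\alpha_{h,m}\ge0$ with the following properties.*

*(a) For every task $m$ and every policy $\pi$, possibly history-dependent,*

$$J_m(\pi)-J_m(\hat\pi_m)\le\sum_{h=1}^H\alpha_{h,m}\,c_{h,m}(\pi).$$

*(b) For every stage $h$, every group $G\subseteq[M]$ and every subspace $B$ of dimension $k\ge1$,*

$$\sum_{m\in G}\alpha_{h,m}^2\le L\Big\{k(|G|+d-k)+\sum_{m\in G}b_{h,m}(B)^2\Big\}.$$

**Remark:** Taking $G=\{m\}$ and $B=\mathbb R^d$ gives $\alpha_{h,m}^2\le Ld$. Every task therefore retains the single-task bound of Zanette et al. [2021], up to logarithmic factors. The proof for a group uses Assumption 2 only for its members, so the other tasks need not even be linear.

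To describe non-uniform coverage, let $c$ be a nonnegative vector with sorted entries $c_{(1)}\ge c_{(2)}\ge\cdots$, padded with zeros. Define

$$\mathcal R_k(c)=\sqrt k\sum_mc_{(m)}+\sqrt d\sum_{m\le k}c_{(m)}+\Big(kd\sum_{m>k}c_{(m)}^2\Big)^{1/2}.$$

**Corollary 1** (Non-uniform coverage and transfer)**.** *On the event of Theorem 1, every group $G$ and all policies $\pi_m$ satisfy*

$$\sum_{m\in G}\{J_m(\pi_m)-J_m(\hat\pi_m)\}\le\sqrt L\sum_{h=1}^H\mathcal R_{k_h(G)}\big((c_{h,m}(\pi_m))_{m\in G}\big).$$

*Moreover, fix $h$, a nonempty $G$ and $\epsilon>0$, and let $k=k_h(G)$. All but at most $\epsilon|G|$ members of $G$ satisfy $\alpha_{h,m}^2\le L\{k+kd/(\epsilon|G|)\}$.*

**Remark:** For a vector with $M$ entries and $k\le d$,

$$\mathcal R_k(c)\le3\min\big\{\sqrt d\,\|c\|_1,\ \sqrt{k(M+d)}\,\|c\|_2\big\}.\tag{6}$$

The two terms are the independent rate and the rate of Shi and Wu. Our bound can be much smaller than both. For example, take $k=1$ and $M=d^2$, with $d$ coefficients equal to $t$ and the rest equal to $t/d$. Then $\mathcal R_1(c)$ has order $dt$, while both terms in (6) have order $d^{3/2}t$.

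**Theorem 2** (Lower bound for every coverage profile)**.** *Let $1\le k\le d$. Let $n_1,\dots,n_M\ge d^2$ be multiples of $d$, and put $c_m=n_m^{-1/2}$. There is a family of problems satisfying Assumptions 1 and 2 with $H=R=1$, two actions and a uniform initial state, in which the rank of $[M]$ is at most $k$, task $m$ has $n_m$ samples, and $c_{1,m}(\pi)\le c_m$ for all $\pi$. For every algorithm, some problem in the family has*

$$\mathbb E\sum_{m=1}^M\Big\{\max_\pi J_m(\pi)-J_m(\hat\pi_m)\Big\}\ge\frac1{16}\mathcal R_k(c).$$

On this family, Corollary 1 with $\delta=1/(2n)$ gives an expected gap of $\tilde O(\mathcal R_k(c))$. In this minimax sense, a group gains only logarithmic factors by being told its membership and rank and then training alone.

A single joint ellipsoid cannot achieve this.

**Proposition 1** (Joint pessimism can hurt a task)**.** *For every $n\ge M$, there is a problem with $H=d=k=1$ and two actions in which $\sum_mc_{1,m}(\pi_m)\le c:=(n+1)^{-1/2}$ for all policies. On this problem, the algorithm of Shi and Wu [2022], with any pessimism radius of at least $\sqrt M$ and any number of iterations, has gap at least $\sqrt M\,c/4$ on the first task.*

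Theorem 1 combines the next two results. For $H=1$, the first is an oracle inequality for multi-task linear regression with bounded but otherwise arbitrary fixed designs.

**Theorem 3** (Critic)**.** *Under Assumptions 1 and 2, let $e_{h,m}=\|\hat\theta_{h,m}-\theta_{h,m}\|$ for the output of Algorithm 1. With probability at least $1-\delta/2$, for all $h$, all $G$ and all subspaces $B$ of dimension $k\ge1$,*

$$\sum_{m\in G}e_{h,m}^2\le CR^2\iota^3\Big\{k(|G|+d-k)+\sum_{m\in G}b_{h,m}(B)^2\Big\}.$$

The second applies to any estimator. The actor pays for the estimator's actual error, without being given a bound on it.

**Theorem 4** (Actor)**.** *Fix a task satisfying Assumptions 1 and 2. Let $\hat\theta_h:\mathcal U_{h+1}\to\{\|\theta\|_2\le R\}$ be continuous maps that are independent of the third folds, and let $e_h=\|\hat\theta_h-\theta_h\|$. With probability at least $1-\delta/(2M)$, the output of Algorithm 2 satisfies, for every $\pi$,*

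$$J(\pi)-J(\hat\pi)\le\sum_{h=1}^H(3e_h+4\gamma)\,c_h(\pi).$$

All proofs are in the appendices.

## 5 Conclusion and Discussion

Under Assumptions 1 and 2, the statistical benefit of a low rank representation does not require knowing who shares it. One algorithm gives every group the rate for its own rank and coverage profile, and gives every task its single-task guarantee. The critic limits what unrelated tasks can do to a useful subspace. The actor keeps the uncertainty of one task from being charged to another.

Several questions remain. The critic enumerates subspaces, and the inner minimization in (4) need not be convex, so efficient versions are open. Our rank is that of the Bellman backups, and we do not know whether a rank condition on the functions $Q^\pi$ alone suffices when $H>1$. The lower bound does not address the dependence on $H$ or $R$. Finally, the sample splitting relies on non-adaptive data, and adaptively collected data would need another argument.

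# References

Y. Baraud and L. Birgé. Robust Bayes-like estimation: Rho-Bayes estimation. *Annals of Statistics*, 48(6), 2020.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1), 1956.

A. Bose, S. S. Du, and M. Fazel. Offline multi-task transfer RL with representational penalization. arXiv:2402.12570, 2024.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

S. S. Du, W. Hu, S. M. Kakade, J. D. Lee, and Q. Lei. Few-shot learning via learning the representation, provably. arXiv:2002.09434, 2020.

Y. Duan, Z. Jia, and M. Wang. Minimax-optimal off-policy evaluation with linear function approximation. *ICML*, 2020.

Y. Duan and K. Wang. Adaptive and robust multi-task learning. *Annals of Statistics*, 51(5), 2023.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

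Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

G. Gabbianelli, G. Neu, N. Okolo, and M. Papini. Offline primal-dual reinforcement learning for linear MDPs. *AISTATS*, 2024.

J. Hu, X. Chen, C. Jin, L. Li, and L. Wang. Near-optimal representation learning for linear bandits and linear RL. *ICML*, 2021.

H. Ishfaq, T. Nguyen-Tang, S. Feng, R. Arora, M. Wang, M. Yin, and D. Precup. Offline multitask representation learning for reinforcement learning. *NeurIPS*, 2024.

S.-J. Kim. Multi-task linear regression without eigenvalue lower bounds: adaptivity, robustness, and safety. arXiv:2605.17126, 2026.

W. M. Koolen, D. Adamskiy, and M. K. Warmuth. Putting Bayes to sleep. *NeurIPS*, 2012.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

K.-C. Li. Honest confidence regions for nonparametric regression. *Annals of Statistics*, 17(3), 1989.

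S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík, and R. E. Schapire. Reinforcement learning with convex constraints. *NeurIPS*, 2019.

G. Neu and N. Okolo. Offline RL via feature-occupancy gradient ascent. arXiv:2405.13755, 2024.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4), 1994.

L. Shi and T. Wu. Provable benefits of low rank representation in multi-task offline learning: a strategy based on convex optimization. Manuscript, 2022.

Y. Tian, Y. Gu, and Y. Feng. Learning from similar linear representations: adaptivity, minimaxity, and robustness. arXiv:2303.17765, 2023.

N. Tripuraneni, C. Jin, and M. I. Jordan. Provable meta-learning of linear representations. *ICML*, 2021.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

A. Zanette, M. J. Wainwright, and E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*, 2021.

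## A Preliminaries

Besides symmetrization and the inequalities of McDiarmid, Dudley and Pinsker, we use three published results.

* **Matrix Chernoff bound** [Tropp, 2012]. Suppose a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $a$, has mean $\kappa I$. Then its smallest eigenvalue is below $\kappa/2$ with probability at most $de^{-\kappa/(8a)}$.
* **Dual Sudakov inequality** [Ledoux and Talagrand, 1991, Section 3.3]. Let $\|\cdot\|_*$ be a seminorm and $g$ a standard Gaussian vector. The Euclidean unit ball has a $t$-cover in $\|\cdot\|_*$ of log-cardinality at most $C(\mathbb E\|g\|_*)^2/t^2$.
* **Vector Bernstein inequality** [Pinelis, 1994]. Suppose martingale differences in a Euclidean space have norms at most $a$, and their conditional second moments sum to at most $b^2$. For $\zeta\ge1$, their sum has norm at most $C(b\sqrt\zeta+a\zeta)$ with probability at least $1-2e^{-\zeta}$.

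Let $g_j(u)$ be the vector of centered responses $r_i+V_u(s_i^+)-\langle\phi(s_i,a_i),\theta(u)\rangle$ in fold $j$. For fixed $u$, its entries are independent. Each is a sum of two 1-sub-Gaussian variables, so for every fixed $p$,

$$\mathbb E\exp\langle p,g_j(u)\rangle\le\exp(2\|p\|_2^2).\tag{7}$$

**Lemma 1.** *A split satisfying (1) exists. For such a split and any $\mu\in\mathbb R^d$, the weights $p=X_j\Lambda_j^{-1}\mu$ satisfy*

$$\|p\|_2\le\sqrt6\,\|\mu\|_{\Lambda^{-1}},\qquad\|X_j^\top p-\mu\|_2\le\sqrt{6\lambda}\,\|\mu\|_{\Lambda^{-1}},$$

*and, for every $u\in\mathcal U_{h+1}$,*

$$\big|\langle\mu,\tilde\theta_j(u)-\theta(u)\rangle-\langle p,g_j(u)\rangle\big|\le R\sqrt{6\lambda}\,\|\mu\|_{\Lambda^{-1}}.\tag{8}$$

*Proof.* Assign the tuples to folds independently and uniformly. The matrix $\Lambda^{-1/2}(X_j^\top X_j+\frac\lambda3I)\Lambda^{-1/2}$ has mean $I/3$. After splitting its deterministic part into $\lambda$ equal pieces, it is a sum of independent terms of norm at most $1/\lambda$. By the matrix Chernoff bound, (1) fails for a given $j$ with probability at most $de^{-\lambda/24}\le1/4$. Hence some split works for all three folds.

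Next, $\|p\|_2^2\le\|\mu\|^2_{\Lambda_j^{-1}}\le6\|\mu\|^2_{\Lambda^{-1}}$. Also $\mu-X_j^\top p=\lambda\Lambda_j^{-1}\mu$, whose squared norm is at most $\lambda\|\mu\|^2_{\Lambda_j^{-1}}$. Finally, $\langle\mu,\tilde\theta_j(u)\rangle=\langle X_j^\top p,\theta(u)\rangle+\langle p,g_j(u)\rangle$ and $\|\theta(u)\|_2\le R$, which gives (8). ∎

## B Analysis of the critic

Fix a stage and a task, and let $\varepsilon_B=\|f_B-\theta\|$ be the error of the proposal of $B$.

**Lemma 2** (One proposal)**.** *There is an absolute constant $\eta\in(0,1/200]$ such that every fixed $k$-dimensional subspace $B$ satisfies*

$$\mathbb E\exp(5\eta\varepsilon_B^2)\le\exp\big\{C\big(k+R^2\iota^3+\iota\,b(B)^2\big)\big\}.$$

*Proof.* We first show that for fixed $p$ with $\|p\|_2\le1$ and $t>0$, with probability at least $1-3e^{-t}$,

$$\sup_u|\langle p,g_1(u)\rangle|\le C(\iota^{3/2}+\sqrt t).\tag{9}$$

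The reward noise does not depend on $u$, and it contributes at most $\sqrt{2t}$ with probability at least $1-2e^{-t}$. The remaining part is

$$W=\sup_u\Big|\sum_ip_i\{V_u(s_i^+)-\mathbb EV_u(s_i^+)\}\Big|.$$

It has bounded differences $2|p_i|$, so $W\le\mathbb EW+\sqrt{2t}$ with probability at least $1-e^{-t}$.

By symmetrization, $\mathbb EW\le2\,\mathbb E\sup_u|\sum_i\sigma_ip_iV_u(s_i^+)|$ for independent random signs $\sigma_i$. Condition on the next states, and put $\|u\|_*=\max_{i,a}|\langle\phi(s_i^+,a),u\rangle|$. The symmetrized process vanishes at $u=0$, has sub-Gaussian increments in $\|\cdot\|_*$, and is $\sqrt n$-Lipschitz in that seminorm. A standard Gaussian vector has $\mathbb E\|g\|_*\le\sqrt{2\log(2n|\mathcal A|)}$. The dual Sudakov inequality therefore bounds the entropy at scale $x$ by $C\iota/x^2$. Dudley's bound, truncated at $n^{-1/2}$, gives

$$\mathbb EW\le C+C\int_{n^{-1/2}}^2\frac{\sqrt\iota}{x}\,dx\le C\iota^{3/2}.$$

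This proves (9).

Now write $f_B-\theta=P_B(\tilde\theta_1-\theta)-(I-P_B)\theta$. The second term has norm at most $\sqrt\lambda\,b(B)$. Let $\mathcal N$ be a $1/2$-net of the $\Lambda$-unit sphere of $B$ with $|\mathcal N|\le5^k$. The first term has norm at most

$$2\max_{v\in\mathcal N}\sup_u|\langle\Lambda v,\tilde\theta_1(u)-\theta(u)\rangle|.$$

Here $\|\Lambda v\|_{\Lambda^{-1}}=1$. By (8), (9) and a union bound over $\mathcal N$, with probability at least $1-3e^{-t}$,

$$\varepsilon_B^2\le C_1\{k+R^2\iota^3+\iota\,b(B)^2+t\}$$

for an absolute constant $C_1$. Take $\eta=\min\{1/200,\,1/(10C_1)\}$ and integrate the tail. ∎

**Lemma 3** (One comparison)**.** *For all $B,B'\in\mathcal B$,*

$$\mathbb E\big[\exp\{\eta\varepsilon_B^2/8-\eta Z(B,B')\}\ \big|\ \text{fold 1}\big]\le\exp\{5\eta\varepsilon_{B'}^2+24\eta\lambda R^2\}.$$

*Proof.* Let $u$ be the comparison point, and put $\Delta=f_{B'}(u)-f_B(u)$ and $D=\|\Delta\|_\Lambda=\|f_B-f_{B'}\|$. These depend only on the first fold. Expanding the squares gives

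$$Z(B,B')=D^2+2\langle\Lambda\Delta,\theta(u)-f_{B'}(u)\rangle+2\langle\Lambda\Delta,\tilde\theta_2(u)-\theta(u)\rangle.$$

Apply Lemma 1 with $\mu=\Lambda\Delta$. The weights have $\|p\|_2^2\le6D^2$, and

$$\begin{aligned}Z(B,B')&\ge D^2-2D\big(\varepsilon_{B'}+R\sqrt{6\lambda}\big)+2\langle p,g_2(u)\rangle\\&\ge D^2/2-4\varepsilon_{B'}^2-24\lambda R^2+2\langle p,g_2(u)\rangle.\end{aligned}$$

By (7), the conditional expectation of $\exp\{-2\eta\langle p,g_2(u)\rangle\}$ is at most $\exp(48\eta^2D^2)\le\exp(\eta D^2/4)$. The triangle inequality gives $\varepsilon_B^2/8\le D^2/4+\varepsilon_{B'}^2/4$. Combining these bounds proves the claim. ∎

**Proof of Theorem 3.** Fix $h$.

*Step 1: a large error increases the weight of a good subspace.* Consider task $m$, and let $\kappa$ be the logarithm of the normalizing constant in (3). Then

$$\log\frac{\hat q_m(B')}{q_m(B')}=\eta\sum_B\hat q_m(B)Z(B,B')-\kappa.$$

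Average this over $B'\sim\hat q_m$. The double sum vanishes by antisymmetry, so $-\kappa=\mathrm{KL}(\hat q_m\|q_m)$. Define

$$\xi_m(B')=\sum_Bq_m(B)\exp\{\eta\varepsilon_B^2/8-\eta Z(B,B')\}.$$

The change of measure inequality $\mathbb E_{\hat q}F-\mathrm{KL}(\hat q\|q)\le\log\mathbb E_qe^F$ gives

$$\frac\eta8\sum_B\hat q_m(B)\varepsilon_B^2\le\log\frac{\hat q_m(B')}{q_m(B')}+\log\xi_m(B').$$

The projection in line 3 cannot increase the error, because $\|\theta(u)\|_2\le R$. By convexity, for every $B'\in\mathcal B$,

$$\frac\eta8e_{h,m}^2\le\log\frac{\hat q_m(B')}{q_m(B')}+\log\xi_m(B').\tag{10}$$

*Step 2: the total increase is bounded on every group.* Line 4 gives

$$\frac{q_{m+1}(B)}{q_m(B)}=\frac M{M+1}\Big(1+\frac{\hat q_m(B)}{Mq_m(B)}\Big).$$

Multiply over all $m$, and use $q_{M+1}(B)\le1$ and $(1+1/M)^M\le e$. Bound the last factor below by $1$ for $m\notin G$, and by its second summand for $m\in G$. For every $G$ and $B$, we obtain deterministically

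$$\sum_{m\in G}\log\frac{\hat q_m(B)}{q_m(B)}\le|G|\log M+1+\log\frac1{q_1(B)}.\tag{11}$$

*Step 3: the noise terms.* The distribution $q_m$ depends only on earlier tasks. For $B\in\mathcal B_k$, Lemmas 2 and 3 give

$$\mathbb E[\xi_m(B)\mid\text{tasks }1,\dots,m-1]\le e^{\omega_m(B)},\qquad\omega_m(B)=C\big(k+R^2\iota^3+\iota\,b_{h,m}(B)^2\big).$$

Hence $\prod_{m\in G}\xi_m(B)e^{-\omega_m(B)}$ has expectation at most one. By Markov's inequality,

$$\sum_{m\in G}\log\xi_m(B)\le\sum_{m\in G}\omega_m(B)+\log\frac{2eHM^{|G|}}{\delta q_1(B)}\tag{12}$$

fails with probability at most $\delta q_1(B)M^{-|G|}/(2eH)$. Since $\sum_GM^{-|G|}\le e$, these probabilities sum to at most $\delta/2$ over all $h$, $G$ and $B$.

Sum (10) over $m\in G$, and use (2), (11) and (12). For every nonempty $G$ and every $B\in\mathcal B_k$,

$$\sum_{m\in G}e_{h,m}^2\le CR^2\iota^3\,k(|G|+d-k)+C\iota\sum_{m\in G}b_{h,m}(B)^2.\tag{13}$$

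*Step 4: arbitrary subspaces.* Let $B$ be any $k$-dimensional subspace. In a basis matrix of $B$, choose $k$ rows with the largest absolute determinant, and change basis so that they form $I_k$. By Cramer's rule, all entries of the resulting matrix $U$ lie in $[-1,1]$. Rounding gives a matrix $U'$ that spans some $B'\in\mathcal B_k$, with $\|U-U'\|_{\rm op}\le1/(n+1)$.

Let $Ux$ be the $\Sigma_{h,m}$-orthogonal projection of $\theta_{h,m}(u)$ onto $B$. Then

$$\|x\|_2\le\|Ux\|_2\le\|\theta_{h,m}(u)\|_{\Sigma_{h,m}}\le R\sqrt{n+1},$$

so $\|(U-U')x\|_{\Sigma_{h,m}}\le R$. Thus $b_{h,m}(B')\le b_{h,m}(B)+R$ for every $m$. Applying (13) to $B'$ completes the proof. ∎

## C Analysis of the actor

Fix a task. For a plan $\mu$ and a rule $\pi\in\Pi$, define

$$\begin{aligned}F_h(\mu,\pi)&=\min_{u\in\mathcal U_{h+1}}\{\langle\mu_h,T_h^\pi u\rangle-\langle\mu_{h+1},u\rangle\},\\F_h^\star(\mu)&=\min_{u\in\mathcal U_{h+1}}\{\langle\mu_h,\theta_h(u)\rangle-\langle\mu_{h+1},u\rangle\}.\end{aligned}$$

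By the Cauchy–Schwarz inequality,

$$|\hat F_h(\mu)-F_h^\star(\mu)|\le e_h\|\mu_h\|_{\Lambda_h^{-1}}.\tag{14}$$

**Lemma 4** (Plans and policies)**.**

*(i) For any policy $\pi$, the plan $\mu^\pi_h=\mathbb E_\pi\phi(s_h,a_h)$ satisfies $\sum_hF_h^\star(\mu^\pi)\ge J(\pi)$.*

*(ii) Let $\mu$ be any plan. If $\hat\pi_1$ has mean feature $\mu_1$ and $\hat\pi_2,\dots,\hat\pi_{H+1}\in\Pi$, then $J(\hat\pi)\ge\sum_hF_h(\mu,\hat\pi_{h+1})$.*

*Proof.* For every $u\in\mathcal U_{h+1}$,

$$\langle\mu_h^\pi,\theta_h(u)\rangle=\mathbb E_\pi[r_h+V_u(s_{h+1})]\ge\mathbb E_\pi r_h+\langle\mu^\pi_{h+1},u\rangle.$$

Summing over $h$ proves (i).

For (ii), let $v_h\in\mathcal U_h$ be the parameter of $Q_h^{\hat\pi}$, with $v_{H+1}=0$. Then $v_h=T_h^{\hat\pi_{h+1}}v_{h+1}$, and

$$J(\hat\pi)=\langle\mu_1,v_1\rangle=\sum_h\big\{\langle\mu_h,T_h^{\hat\pi_{h+1}}v_{h+1}\rangle-\langle\mu_{h+1},v_{h+1}\rangle\big\}.$$

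Each summand is at least $F_h(\mu,\hat\pi_{h+1})$. ∎

**Lemma 5** (One pass)**.** *Fix $h$, a plan $\mu$ and $\zeta\ge\iota$. With probability at least $1-Cne^{-\zeta}$ over the third fold at stage $h$ and its order, the output of (5) satisfies*

$$F_h^\star(\mu)-E\ \le\ Y_h\ \le\ F_h(\mu,\hat\pi_{h+1})+E,\qquad E=CR\iota\zeta\,\|\mu_h\|_{\Lambda_h^{-1}}.$$

*Proof.* If $\mu_h=0$, the three quantities are equal. Otherwise $\tau>0$, and Lemma 1 gives $\sum_tp_t^2\le\tau^2$. Write $T_t=T_h^{\pi_{u_t}}$, and define

$$l_t(u)=p_tr_t+\langle z_t-\mu_{h+1}/N,u\rangle,\qquad\bar l_t(u)=\frac1N\{\langle\mu_h,T_tu\rangle-\langle\mu_{h+1},u\rangle\}.$$

All minima and suprema below are over $\mathcal U_{h+1}$. Since $T_tu_t=\theta_h(u_t)$, we have

$$Y_h=\sum_tl_t(u_t),\qquad\sum_t\bar l_t(u_t)\ge F_h^\star(\mu),\qquad\min_u\sum_t\bar l_t(u)=F_h(\mu,\hat\pi_{h+1}).$$

It therefore suffices to prove the regret bound

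$$\sum_tl_t(u_t)\le\min_u\sum_tl_t(u)+\tau\tag{15}$$

and the deviation bound

$$\Big|\sum_t(l_t-\bar l_t)(u_t)\Big|+\sup_u\Big|\sum_t(l_t-\bar l_t)(u)\Big|\le CR\iota\zeta\tau.\tag{16}$$

*Step 1: regret.* Let $\Phi_t(u)=\frac\tau2\|u\|_2^2+\sum_{j\le t}l_j(u)$. The point $u_t$ minimizes the $\tau$-strongly convex function $\Phi_t-\langle z_t,\cdot\rangle$. Hence, for all $u$,

$$\Phi_t(u)\ge\Phi_t(u_t)+\langle z_t,u-u_t\rangle+\frac\tau2\|u-u_t\|_2^2\ge\Phi_t(u_t)-\frac{p_t^2}{2\tau}.$$

It follows that

$$l_t(u_t)=\Phi_t(u_t)-\Phi_{t-1}(u_t)\le\min\Phi_t-\min\Phi_{t-1}+\frac{p_t^2}{2\tau}.$$

Summing over $t$ proves (15), since $\min\Phi_0=0$ and $\|u\|_2\le1$.

*Step 2: noise in the outcomes.* Condition on the order. Let $\bar r_t$ and $\bar z_t$ be the means of $r_t$ and $z_t$ given the earlier outcomes, which determine $u_t$. Put $x_t=p_t\phi(s_t,a_t)$. Assumption 2 gives $p_t\bar r_t+\langle\bar z_t,u\rangle=\langle x_t,T_tu\rangle$, so

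$$(l_t-\bar l_t)(u)=p_t(r_t-\bar r_t)+\langle z_t-\bar z_t,u\rangle+\langle x_t-\mu_h/N,\ T_tu\rangle.\tag{17}$$

The sum $\sum_tp_t(r_t-\bar r_t)$ is $\tau$-sub-Gaussian. The martingales $\sum_t(z_t-\bar z_t)$ and $\sum_t\langle z_t-\bar z_t,u_t\rangle$ have increments of norm at most $2\tau$ and total conditional second moment at most $\tau^2$. With probability at least $1-6e^{-\zeta}$, all three sums have norm at most $C\zeta\tau$. This controls the first two terms of (17), both along $(u_t)$ and uniformly over fixed $u$.

*Step 3: noise in the order.* Now let $\mathcal F_t$ be generated by the identities and outcomes of the first $t$ tuples. Given $\mathcal F_{t-1}$, the next tuple is uniform among those not yet used. Thus $\bar x_t=\mathbb E[x_t\mid\mathcal F_{t-1}]$ is the average of the remaining $N-t+1$ vectors. We have

$$\|x_t-\bar x_t\|_2\le2\tau,\qquad\sum_t\mathbb E\big[\|x_t-\bar x_t\|_2^2\mid\mathcal F_{t-1}\big]\le\sum_t\frac{\tau^2}{N-t+1}\le C\iota\tau^2.\tag{18}$$

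Let $A_t$ be any $\mathcal F_{t-1}$-measurable matrices with $\|A_t\|_{\rm op}\le R$. Decompose

$$\sum_tA_t\Big(x_t-\frac{\mu_h}N\Big)=\sum_tA_t(x_t-\bar x_t)+\sum_tA_t(\bar x_t-\bar x_1)+\frac1N\sum_tA_t(N\bar x_1-\mu_h).$$

By (18) and the vector Bernstein inequality, the first sum has norm at most $CR\zeta\tau$.

For the second sum, the definition of $\bar x_t$ gives

$$\bar x_t-\bar x_1=-\sum_{j<t}\frac{x_j-\bar x_j}{N-j}.$$

Each denominator is at least $N-t+1$. The same inequality and a union bound give $\|\bar x_t-\bar x_1\|_2\le C\zeta\tau/(N-t+1)$ for all $t$. The second sum therefore has norm at most $CR\iota\zeta\tau$.

Since $N\bar x_1=X_3^\top p$, Lemma 1 bounds the third sum by $R\sqrt\lambda\,\tau$. Altogether, with probability at least $1-Cne^{-\zeta}$,

$$\Big\|\sum_tA_t(x_t-\mu_h/N)\Big\|_2\le CR\iota\zeta\tau.\tag{19}$$

Taking $A_t=\theta_h(u_t)^\top$ controls the last term of (17) along $(u_t)$.

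For fixed $u$, note that $T_t$ is affine because the features span $\mathbb R^d$. Write $T_tu=w+\Psi_tu$, with $\Psi_t=0$ when $h=H$. We have $\|w\|_2\le R$. Also $\|\rho_{h+1}\Psi_t\|_{\rm op}\le R$, because $\Psi_tu=\{T_tu-T_t(-u)\}/2$. Applying (19) with $A_t=w^\top$ and with $A_t=\rho_{h+1}\Psi_t^\top$ controls the last term of (17) uniformly in $u$. This proves (16). ∎

**Proof of Theorem 4.** The algorithm runs for at most $HK+1$ rounds. Its plans depend on the third folds, so we first justify applying Lemma 5.

Fix $h$, and condition on everything except the outcomes and order of the third fold at stage $h$. For each set $I\subseteq[HK+1]$ with $|I|\le K$, simulate $HK+1$ rounds as follows. Double $\beta_h$ exactly in the rounds belonging to $I$, and let all other stages follow their usual rule. This simulation does not use the third fold at stage $h$. Until it stops, the real run coincides with one of these simulations.

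All plans of the real run therefore belong to a fixed list of size at most $(HK+2)^{K+1}\le e^{C\iota^2}$. Apply Lemma 5 to each of them with $\zeta=C\iota^2$, and take a union bound over the list and over $h$. If $C_0$ is large enough, then with probability at least $1-\delta/(2M)$, in every round and at every stage,

$$F_h^\star(\mu)-\gamma\|\mu_h\|_{\Lambda_h^{-1}}\le Y_h\le F_h(\mu,\hat\pi_{h+1})+\gamma\|\mu_h\|_{\Lambda_h^{-1}}.\tag{20}$$

On this event, (14) and (20) show that stage $h$ passes whenever $\beta_h\ge e_h+2\gamma$. Hence $\beta_h\le2e_h+4\gamma$ throughout. After $K$ doublings,

$$\beta_h\ge2\gamma+2R\sqrt{n+\lambda}\ge2\gamma+e_h,$$

so every stage passes in the last round.

Let $\mu$ be the last plan, and let $\pi$ be any policy. Then

$$\begin{aligned}J(\hat\pi)&\ge\sum_h\big\{Y_h-\gamma\|\mu_h\|_{\Lambda_h^{-1}}\big\}&&\text{by Lemma 4(ii) and (20)}\\&\ge\sum_h\big\{\hat F_h(\mu)-\beta_h\|\mu_h\|_{\Lambda_h^{-1}}\big\}&&\text{since every stage passes}\\&\ge\sum_h\big\{\hat F_h(\mu^\pi)-\beta_h\|\mu^\pi_h\|_{\Lambda_h^{-1}}\big\}&&\text{since $\mu$ solves (4)}\\&\ge J(\pi)-\sum_h(e_h+\beta_h)\|\mu_h^\pi\|_{\Lambda_h^{-1}}&&\text{by (14) and Lemma 4(i).}\end{aligned}$$

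Finally, $\|\mu_h^\pi\|_{\Lambda_h^{-1}}\le c_h(\pi)$ and $e_h+\beta_h\le3e_h+4\gamma$. ∎

## D Proofs of the upper bounds

**Proof of Theorem 1.** The critic's estimates are continuous, have norm at most $R$, and use only the first two folds. Theorem 3 and the $M$ instances of Theorem 4 therefore hold together with probability at least $1-\delta$. Set $\alpha_{h,m}=3e_{h,m}+4\gamma$. Part (a) is Theorem 4. Part (b) follows from Theorem 3, because $\alpha_{h,m}^2\le18e_{h,m}^2+32\gamma^2$ and $|G|\le k(|G|+d-k)$. ∎

**Proof of Corollary 1.** Fix $h$, let $k=k_h(G)$, and let $B$ be a $k$-dimensional subspace containing the backups of $G$. For $m\in G$, put $t_m=(\alpha_{h,m}^2/L-k)_+$.

Apply Theorem 1(b) to $B$ and the subgroup $\{m\in G:t_m>0\}$. This gives $\sum_mt_m\le kd$, and the second claim follows by counting.

Applying Theorem 1(b) to $\mathbb R^d$ and $\{m\}$ gives $t_m\le d$. For any nonnegative vector $c$,

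$$\sum_{m\in G}\alpha_{h,m}c_m\le\sqrt L\Big(\sqrt k\,\|c\|_1+\sum_{m\in G}\sqrt{t_m}\,c_m\Big).$$

In the last sum, use $t_m\le d$ for the $k$ largest entries of $c$, and the Cauchy–Schwarz inequality for the others. The right side is then at most $\sqrt L\,\mathcal R_k(c)$. Summing over $h$ and using Theorem 1(a) proves the first claim. ∎

For (6), each of the three terms of $\mathcal R_k(c)$ is at most $\sqrt{k(M+d)}\|c\|_2$ by the Cauchy–Schwarz inequality. Each is also at most $\sqrt d\|c\|_1$, since $k\sum_{m>k}c_{(m)}^2\le kc_{(k)}\|c\|_1\le\|c\|_1^2$.

## E Proofs of the lower bounds

**Proof of Theorem 2.** Order the tasks so that $c_1\ge\dots\ge c_M$, and set $c_m=0$ for $m>M$. Let $\mathcal S=[d]$ with the uniform initial distribution, let $\mathcal A=\{\pm1\}$, and let $\phi(s,a)$ be $a$ times the $s$-th basis vector. Rewards are Gaussian with mean $a\theta_m(s)$ and variance one. Task $m$ has $n_m/d$ samples at each pair $(s,+1)$.

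Then $\Sigma_{1,m}=(1+n_m/d)I$, and every mean feature has squared norm at most $1/d$. Hence $c_{1,m}(\pi)\le c_m$ for all $\pi$.

We use two priors, each built from independent uniform signs. Under both, the rank is at most $k$ and $\|\theta_m\|_2^2\le d^2c_m^2/4\le1$. Under both, flipping one sign changes the law of all the data by a Kullback–Leibler divergence of at most $1/2$. By Pinsker's inequality, any guess of that sign is then wrong with probability at least $1/4$. This applies in particular to the action chosen by a learned policy at a state governed by that sign. A wrong action at $s$ costs $2|\theta_m(s)|$.

*First prior.* Choose $k$ disjoint blocks of $\lfloor d/k\rfloor$ states. They contain at least half of all states. On block $j$, set $\theta_m(s)=\frac12\sqrt k\,c_m\sigma_{m,j}$, and set $\theta_m(s)=0$ outside the blocks. The divergence for one sign is at most $(n_m/k)\,kc_m^2/2=1/2$. The average total gap is therefore at least

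$$\tfrac18\sqrt k\sum_mc_m.$$

*Second prior.* For $j\in[k]$, let $G_j=\{m\in[M]:m\equiv j\pmod k\}$ and $N_j=(\sum_{m\in G_j}c_m^2)^{1/2}$. For $m\in G_j$, set

$$\theta_m(s)=\frac{\sqrt d\,c_m^2}{2N_j}\,\sigma_{j,s}.$$

The divergence for one sign is

$$\frac12\sum_{m\in G_j}\frac{n_m}d\cdot\frac{dc_m^4}{N_j^2}=\frac12.$$

The average total gap is therefore at least $\frac14\sqrt d\sum_jN_j$.

Clearly $N_j\ge c_j$. For each $i\ge0$, the entry $c_{j+ik}$ is at least every entry whose index lies in $((i+1)k,(i+2)k]$. Hence also $N_j^2\ge k^{-1}\sum_{m>k}c_m^2$. Averaging these two bounds on $N_j$, the gap is at least

$$\frac18\Big\{\sqrt d\sum_{m\le k}c_m+\Big(kd\sum_{m>k}c_m^2\Big)^{1/2}\Big\}.$$

The larger of the bounds from the two priors is at least $\mathcal R_k(c)/16$. ∎

**Proof of Proposition 1.** There are two states, $x$ and $y$. At $x$ the two actions have features $1$ and $0$, and at $y$ both have feature $0$. Task 1 starts at $x$, and all other tasks start at $y$. Every task has parameter $\theta=\sqrt M\,c/2\le1$ and $n$ noiseless samples at the pair with feature $1$. Thus $\Sigma_{1,m}=n+1$, and the coverage coefficients sum to at most $c$.

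The least-squares step of Shi and Wu recovers $\theta$ exactly. Their critic then minimizes the total estimated value of the current policies over perturbations $\xi_m$, subject to $\sum_m(n+1)\xi_m^2\le\alpha^2$ and $|\theta+\xi_m|\le1$, where $\alpha\ge\sqrt M$. Only task 1 enters the objective. The critic therefore returns $\max\{-1,\theta-\alpha c\}<0$ for that task in every iteration.

Their actor starts from the uniform rule and uses exponentiated gradient updates. It consequently never gives the better action at $x$ probability more than $1/2$. The gap of the mixture policy on task 1 is at least $\theta/2=\sqrt M\,c/4$. ∎
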